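# MULTIRATE BREGMAN SPLITTING FOR HÖLDER EQUILIBRIUM PROBLEMS: CONCAVITY VERSUS MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems on a bounded convex set whose bifunction is a sum of $m$ components. Each component vanishes on the diagonal, is convex and lower semicontinuous in the second argument, and is $\tau_i$-Hölder continuous in one argument with constant $L_i$. Structural assumptions are imposed only on the sum. We ask whether a deterministic method can evaluate the more regular components less often than the others. If the sum is concave in its first argument, it can: a recursive Bregman algorithm with $N_i$ evaluations of the $i$th component has error $O(\sum_i\tau_i^{-1}L_iN_i^{-\tau_i/2})$, which is optimal for fixed $m$ and fixed exponents. If the sum is only monotone, it cannot: up to an absolute constant, the best method discards some components and evaluates all the others at every step. Both optimality statements are worst-case results on the nonnegative part of the unit ball of $\ell_2$, with Hölder constants taken in the second argument.

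**Keywords.** Bregman distance; Equilibrium problems; Hölder continuity; Oracle complexity; Splitting algorithm.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$. Given $f:C\times C\to\mathbb R$, the equilibrium problem [2] asks for $\bar x\in C$ with
$$f(\bar x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$
When $f=f_1+f_2$, splitting methods treat the two terms separately [7, 12]. Ansari, Raju and Babu [1] extended a scheme of Hai and Vinh [7] to a Bregman distance $d_\psi$. Their method takes weighted averages of the iterates
$$y^k=\operatorname*{argmin}_{y\in C}\{\lambda_kf_1(x^k,y)+\tfrac12d_\psi(y,x^k)\},\quad x^{k+1}=\operatorname*{argmin}_{y\in C}\{\lambda_kf_2(y^k,y)+\tfrac12d_\psi(y,y^k)\}. \tag{1.2}$$

Two features of their setting motivate this paper. First, pseudomonotonicity and concavity in the first argument are required of the sum, but not of the components. Second, the components have their own Hölder exponents, yet the step-size condition involves only $\min\{\tau_1,\tau_2\}$ and both components are evaluated in every iteration. *Must the more regular component be evaluated as often as the less regular one?*

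In other settings, evaluation counts are separated by sliding methods. These were developed for convex minimization by Lan [10] and for monotone variational inequalities by Lan and Ouyang [11]. A recursive version for many Hölder-smooth components is given by Nguyen and Gasnikov [14]. Non-monotone components are admitted in [4, 9], provided that they are Lipschitz operators. None of these results covers components which are neither monotone nor controlled by a modulus of continuity of their operator. For instance, $\langle F_i(x),y-x\rangle$ is Lipschitz in $y$ for every bounded map $F_i$, however irregular.

We show that the answer is decided by concavity, which in [1] serves only to average the iterates. Normalize the Bregman radius of $C$ to one, and allow $N_i$ evaluations of $f_i$ in $f=f_1+\dots+f_m$.

**(i)** If $f(\cdot,y)$ is concave, a deterministic method reaches the error
$$400\sum_{i=1}^m\tau_i^{-1}L_i(N_i+1)^{-\tau_i/2}$$
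without any monotonicity assumption (Theorem 3.1). For two components, the same order is reached with subproblems involving one component at a time, as in (1.2) (Theorem 3.2).

**(ii)** If $f$ is only monotone, the optimal deterministic worst-case error is, up to absolute constants,
$$\inf_{n\ge1}\Big\{\sum_{i=1}^mL_in^{-\tau_i/2}+\sum_{i:\,N_i<n}L_i\Big\}$$
(Theorem 4.1). Hence, at small accuracies, every component must be evaluated as often as the worst one.

**(iii)** The bound in (i) is optimal up to a constant when $m$ and the $\tau_i$ are fixed (Theorem 4.2).

The lower bounds hold on the nonnegative part of the unit ball of $\ell_2$, with $L_i$ the Hölder constant in the second argument. They do not cover randomized methods, or classes in which the Hölder constants in the first argument are also prescribed.

Our algorithm has the predictor–corrector form of the extragradient method [6] and is recursive like the method of [14]. Its distinctive step is to evaluate the rarely used components at averages of earlier points, where concavity lets one point replace many. The lower bounds use the resisting oracles of Nemirovski and Yudin [13]. From Woodworth and Srebro [15] we borrow the idea of withholding information until half of the components have been queried. Related deterministic lower bounds for matrix games are proved in [8].

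Section 2 fixes the assumptions and the notion of a method. Section 3 contains the algorithms and their error bounds. Section 4 constructs the worst-case examples.

## 2. Preliminaries

### 2.1. Basic definitions

Throughout, $C$ is also bounded and has more than one point, and $f=f_1+\dots+f_m$.

**Assumption 2.1.** For each $i$, there are $L_i>0$ and $\tau_i\in(0,1]$ such that:

(A1) $f_i(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$;

(A2) $|f_i(x,y)|\le L_i\|x-y\|^{\tau_i}$ for all $x,y\in C$.

Condition (A2) holds if $f_i(x,x)=0$ and $f_i$ is $\tau_i$-Hölder continuous with constant $L_i$ in either argument.

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. We measure the error of $z\in C$ by
$$\operatorname{res}(z)=\sup_{y\in C}\,\big(-f(z,y)\big),\qquad \operatorname{gap}(z)=\sup_{y\in C}f(y,z).$$
Thus $z$ solves (1.1) exactly when $\operatorname{res}(z)=0$. If $f$ is monotone, then $\operatorname{gap}(z)\le\operatorname{res}(z)$.

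**Definition 2.1.** A *call* to $f_i$ at $x\in C$ returns the function $f_i(x,\cdot)$. Given integers $N_1,\dots,N_m\ge0$, a *method* is a deterministic adaptive procedure which makes at most $N_i$ calls to $f_i$ and outputs a point of $C$. It knows $C$, the $L_i$ and the $\tau_i$, and its other computations are unrestricted.

Each subproblem in (1.2) uses one call. If $f_i(x,y)=\langle F_i(x),y-x\rangle$, one evaluation of $F_i$ provides a call.

### 2.2. Bregman distance

Let $\psi$ be convex, continuous and Gâteaux differentiable on an open convex set containing $C$, and put
$$d(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle.$$
We fix $x^0\in C$ and assume that
$$d(x,y)\ge\tfrac12\|x-y\|^2\quad\forall x,y\in C,\qquad R^2:=\sup_{y\in C}d(y,x^0)<\infty.$$
In particular, the diameter of $C$ is less than $3R$.

**Lemma 2.1** (cf. [3]). *Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $w\in C$. Then $\varphi+d(\cdot,w)$ has a unique minimizer $w^+$ on $C$, and*
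$$\varphi(y)+d(y,w)\ge\varphi(w^+)+d(w^+,w)+d(y,w^+),\quad\forall y\in C.$$

*Proof.* A minimizer exists by weak compactness. It satisfies $\varphi(y)-\varphi(w^+)+\langle\nabla\psi(w^+)-\nabla\psi(w),y-w^+\rangle\ge0$. The inner product equals $d(y,w)-d(w^+,w)-d(y,w^+)$. This gives the inequality, and uniqueness follows from it. ∎

For integers $n\ge1$, define
$$U(n)=\sum_{i=1}^mL_i\Big(\frac R{\sqrt n}\Big)^{\tau_i},\quad V(n)=\sum_{i:\,N_i<n}L_iR^{\tau_i},\quad W(n)=\sum_{i:\,N_i<n}L_i\Big(\frac R{\sqrt n}\Big)^{\tau_i}.$$
We shall use the elementary inequality
$$t^\tau\le r^\tau(1+t/r),\quad t\ge0,\ r>0,\ \tau\in(0,1]. \tag{2.1}$$

## 3. Multirate Algorithms and their Error Bounds

Let $J\ge0$ be the least integer with $\max_iN_i<2^{J+1}$. For $0\le k\le J$, set
$$g_k=\sum_{i:\,N_i\ge2^{k+1}}f_i,\qquad \omega_k(t)=\sum_{i:\,N_i<2^{k+1}}L_it^{\tau_i},\qquad r_k=R\,2^{-(k+1)/2}.$$
Then $g_J=0$, and (A2) gives
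$$|f(x,y)-g_k(x,y)|\le\omega_k(\|x-y\|). \tag{3.1}$$
The parameters of the algorithm are
$$a_k=\omega_k(r_k)=W(2^{k+1}),\quad A=\sum_{k=0}^Ja_k,\quad s_k=\frac{a_k}{400A},\quad\theta_k=40s_k,\quad\Lambda=\frac{R^2}{40A},$$
together with the step sizes $\lambda_J=2^{-J}\Lambda$ and $\lambda_k=(2-\theta_k)\lambda_{k+1}$ for $k<J$.

---

**Algorithm 1** (Recursive multirate algorithm)

**Step 0:** Put $S_J(w)=w$ for $w\in C$.

**Step 1:** For $k<J$ and $w\in C$, compute $S_k(w)$ by
$$x'=S_{k+1}(w),\qquad w'=\operatorname*{argmin}_{y\in C}\{\lambda_{k+1}g_k(x',y)+d(y,w)\},\qquad x''=S_{k+1}(w'),$$
$$S_k(w)=\frac{x'+(1-\theta_k)x''}{2-\theta_k}.$$

**Step 2:** Output $z=S_0(x^0)$.

---

The routine $S_k$ is invoked $2^k$ times, and it calls $f_i$ only if $2^{k+1}\le N_i$. Summing over these $k$ shows that $f_i$ is called at most $N_i$ times.

**Lemma 3.1.** *The parameters have the following properties.*

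(a) $\theta_k\le1/10$ *and* $0.95\Lambda\le2^k\lambda_k\le\Lambda$.

(b) $s_k\le\sqrt2\,s_{k+1}$ *for* $k<J$.

(c) *If $0\le\lambda\le2^{-k}\Lambda$, then $\lambda\omega_k(t)\le51\lambda a_k+s_kt^2/10$ for all $t\ge0$.*

*Proof.* (a) We have $\sum_k\theta_k=1/10$ and $2^k\lambda_k=\Lambda\prod_{l=k}^{J-1}(1-\theta_l/2)$.

(b) Since $\omega_k\le\omega_{k+1}$ and all $\tau_i\le1$, we have $a_k\le\omega_{k+1}(\sqrt2\,r_{k+1})\le\sqrt2\,a_{k+1}$.

(c) If $a_k=0$, then $\omega_k=0$. Otherwise, (2.1) and Young's inequality give
$$\lambda\omega_k(t)\le\lambda a_k+\frac{\lambda a_kt}{r_k}\le\lambda a_k+\frac{s_kt^2}{10}+\frac{5\lambda^2a_k^2}{2s_kr_k^2}.$$
The last term equals $\lambda a_k\cdot1000A\lambda/r_k^2$. It is at most $50\lambda a_k$ because $\lambda/r_k^2\le2\Lambda/R^2$. ∎

The next lemma is the main estimate. Its quadratic term pays for the components omitted at the next level of the recursion, and it is regenerated at each level.

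**Lemma 3.2.** *Let Assumption 2.1 hold, and let $f(\cdot,y)$ be concave for every $y\in C$. Put $b_k=54\sum_{l=k}^Ja_l$. Then, for $0\le k\le J$ and $w\in C$, the point $x=S_k(w)$ satisfies*
$$\lambda_kf(x,y)+d(y,w)\ge\sqrt2\,s_k\|x-y\|^2-\lambda_kb_k,\quad\forall y\in C. \tag{3.2}$$

*Proof.* For $k=J$ we have $x=w$. By (3.1) and Lemma 3.1(c), the left side is at least $(\frac12-\frac{s_J}{10})\|x-y\|^2-51\lambda_Ja_J$. This gives (3.2), since $s_J\le1/400$.

Suppose that (3.2) holds at level $k+1$. Write $\lambda=\lambda_{k+1}$, $b=b_{k+1}$, $s=s_k$ and $\theta=\theta_k$.

STEP 1. *Estimates for $x'$ and $x''$.* By the induction hypothesis and Lemma 3.1(b),
$$\lambda f(x',w')+d(w',w)\ge s\|x'-w'\|^2-\lambda b, \tag{3.3}$$
$$\lambda f(x'',y)+d(y,w')\ge s\|x''-y\|^2-\lambda b. \tag{3.4}$$
Apply Lemma 2.1 to $\lambda g_k(x',\cdot)$, and use (3.1) at $y$ and at $w'$. This gives
$$\lambda f(x',y)+d(y,w)\ge\lambda f(x',w')+d(w',w)+d(y,w')-\lambda\omega_k(\|x'-w'\|)-\lambda\omega_k(\|x'-y\|).$$
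By (3.3) and Lemma 3.1(c),
$$\lambda f(x',y)+d(y,w)\ge d(y,w')+0.9s\|x'-w'\|^2-0.1s\|x'-y\|^2-\lambda b-102\lambda a_k. \tag{3.5}$$

STEP 2. *Averaging.* Add $1-\theta$ times (3.4) to (3.5). Concavity gives $\lambda f(x',y)+(1-\theta)\lambda f(x'',y)\le\lambda_kf(x,y)$. Moreover, $\theta d(y,w')\ge20s\|y-w'\|^2$. Hence
$$\lambda_kf(x,y)+d(y,w)\ge sQ-\lambda_kb-102\lambda a_k,$$
where
$$Q=20\|y-w'\|^2+0.9\|x'-w'\|^2-0.1\|x'-y\|^2+(1-\theta)\|x''-y\|^2.$$

STEP 3. *Recovery of the quadratic term.* Since $\frac1{20}+\frac1{0.9}<\frac1{0.85}$, the triangle and Cauchy–Schwarz inequalities give
$$20\|y-w'\|^2+0.9\|x'-w'\|^2\ge0.85\|x'-y\|^2.$$
By convexity of the squared norm and $\theta\le1/10$,
$$Q\ge0.75\big(\|x'-y\|^2+(1-\theta)\|x''-y\|^2\big)\ge0.75(2-\theta)\|x-y\|^2\ge\sqrt2\,\|x-y\|^2.$$
Finally, $102\lambda\le54\lambda_k$ because $\lambda_k\ge1.9\lambda$. This proves (3.2). ∎

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $f(\cdot,y)$ be concave for every $y\in C$. Then Algorithm 1 makes at most $N_i$ calls to $f_i$, and*
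$$\operatorname{res}(z)\le100A\le400\sum_{i=1}^m\frac{L_iR^{\tau_i}}{\tau_i\,(N_i+1)^{\tau_i/2}}.$$

*Proof.* Lemma 3.2 with $k=0$ and $w=x^0$ gives
$$-f(z,y)\le\frac{R^2}{\lambda_0}+54A\le\Big(\frac{40}{0.95}+54\Big)A\le100A.$$
The contribution of the $i$th component to $A$ is at most
$$L_iR^{\tau_i}\sum_{k:\,2^k\ge N_i+1}2^{-k\tau_i/2}\le\frac{L_iR^{\tau_i}(N_i+1)^{-\tau_i/2}}{1-2^{-\tau_i/2}}.$$
It remains to note that $1-2^{-\tau/2}\ge\tau/4$ on $(0,1]$. ∎

The subproblems of Algorithm 1 contain partial sums of components. For two components this can be avoided. Let $m=2$, number the components so that $N_1\ge N_2$, and assume $N_2\ge1$. Put $k_0=\lfloor\log_2N_2\rfloor$. Then $g_k=f_1$ for $k_0\le k<J$, so $S_{k_0}$ involves only $f_1$.

---

**Algorithm 2** (Sequential splitting with a predictor)

**Step 0:** Put $w^1=x^0$, $\lambda=\lambda_{k_0}$ and $T=2^{k_0}$.

**Step 1:** For $t=1,\dots,T$, compute $x^t=S_{k_0}(w^t)$ and
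$$v^t=\operatorname*{argmin}_{y\in C}\{\lambda f_1(x^t,y)+d(y,w^t)\},\qquad w^{t+1}=\operatorname*{argmin}_{y\in C}\{\lambda f_2(x^t,y)+d(y,v^t)\}.$$

**Step 2:** Output $z=T^{-1}\sum_{t=1}^Tx^t$.

---

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, with $m=2$ and $N_1\ge N_2\ge1$, Algorithm 2 solves at most $N_i$ subproblems involving $f_i$ and none involving both components. Its output satisfies $\operatorname{res}(z)\le200A$.*

*Proof.* There are $T\cdot2^{J-k_0}=2^J\le N_1$ subproblems for $f_1$ and $T\le N_2$ for $f_2$. Write $x=x^t$, $v=v^t$ and $w^+=w^{t+1}$, and drop the index $k_0$ from $a,b,s,\omega$. Two applications of Lemma 2.1 give
$$\lambda f(x,y)+d(y,w^t)-d(y,w^+)\ge\lambda f_1(x,v)+d(v,w^t)+\lambda f_2(x,w^+)+d(w^+,v).$$
We have $|f_2(x,u)|\le\omega(\|x-u\|)$ for all $u\in C$. By (3.2) at the point $v$ and Lemma 3.1(c), the right side is at least
$$0.9s\|x-v\|^2-0.1s\|x-w^+\|^2+\tfrac12\|w^+-v\|^2-\lambda b-102\lambda a.$$
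The three quadratic terms have a nonnegative sum, since $\|x-w^+\|^2\le2\|x-v\|^2+2\|v-w^+\|^2$. Summing over $t$ and using concavity, we obtain
$$-f(z,y)\le\frac{R^2}{T\lambda}+b+102a\le(43+54+102)A.\qquad∎$$

For comparison, we record the standard estimate for the unsplit iteration [1, Algorithm 2], applied to a partial sum.

**Proposition 3.1.** *Let Assumption 2.1 hold, let $f$ be monotone, and fix $n\ge1$. Put $g=\sum_{i:\,N_i\ge n}f_i$, $\lambda=R^2/(nU(n))$, and*
$$x^{t+1}=\operatorname*{argmin}_{y\in C}\{\lambda g(x^t,y)+d(y,x^t)\},\qquad z=\frac1n\sum_{t=0}^{n-1}x^t.$$
*Then $\operatorname{gap}(z)\le3\big(U(n)+V(n)\big)$.*

*Proof.* Put $U=U(n)$, $r=R/\sqrt n$ and $\delta_t=\|x^{t+1}-x^t\|$, so that $\lambda U=r^2$. By Lemma 2.1 and (2.1),
$$\lambda g(x^t,y)+d(y,x^t)-d(y,x^{t+1})\ge\tfrac12\delta_t^2-r^2(1+\delta_t/r)\ge-\tfrac32\lambda U.$$
Hence the average of $-g(x^t,y)$ is at most $\frac52U$. Also $|f-g|\le3V(n)$. Convexity and monotonicity give $f(y,z)\le-\frac1n\sum_tf(x^t,y)$, and the result follows. ∎

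## 4. Worst-Case Examples

In this section,
$$C=\{x\in\ell_2:\ x\ge0,\ \|x\|\le1\},\qquad\psi=\|\cdot\|^2,\qquad x^0=0.$$
Thus $R=1$ and $\operatorname{diam}C=\sqrt2$. The unit vectors are denoted by $e_l$.

An *instance* is a family $(f_i)$ which satisfies Assumption 2.1 and in which each $f_i(x,\cdot)$ is $\tau_i$-Hölder continuous with constant $L_i$. Let $\mathcal E_{\rm mon}$ be the infimum, over all methods, of the supremum of $\operatorname{gap}(z)$ over instances with monotone sum. Define $\mathcal E_{\rm conc}$ in the same way for sums which are monotone and also concave in the first argument. Our lower bounds on $\operatorname{gap}$ apply to $\operatorname{res}$ as well.

### 4.1. Monotone sums

**Theorem 4.1.** *Let $M=\inf_{n\ge1}\big(U(n)+V(n)\big)$. For all $m$, $L_i$, $\tau_i$ and $N_i$,*
$$M/100\le\mathcal E_{\rm mon}\le3M.$$

*Proof.* The upper bound is Proposition 3.1. For the lower bound, fix a method.

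STEP 1. *Parameters.* Let $n$ be the least positive integer with $V(n)\ge U(n)$. If $n=1$, then $M\le2U(1)$. Otherwise, $M\le2U(n-1)\le2\sqrt2\,U(n)$. In both cases $M\le3U(n)$. Put
$$\varepsilon=\frac{U(n)}8,\quad r=\frac1{4\sqrt n},\quad K=1026n,\quad\alpha_i=\frac{L_in^{-\tau_i/2}}8,\quad h_l(y)=-\min\{y_l/r,1\}$$
for $1\le l\le K$. Then $\sum_i\alpha_i=\varepsilon$. Each $h_l$ is convex, and $|h_l(y)-h_l(y')|\le(\|y-y'\|/r)^{\tau_i}$. Hence $\alpha_ih_l$ is $\tau_i$-Hölder continuous with constant $L_i/2$.

STEP 2. *Answers to the calls.* We maintain offsets $c_1,\dots,c_K\in[0,\varepsilon/16)$, initially zero. When $f_i$ is called at $x$, choose an index $l$ maximizing $\varepsilon h_l(x)+c_l$. If there is a tie, increase $c_l$ slightly, so that the bound on the offsets is kept and every earlier query point keeps its unique maximizer. Call $l$ the *label* of $x$, and return $\alpha_i(h_l(\cdot)-h_l(x))$. Let $z$ be the output of the method.

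STEP 3. *A hidden direction.* Call a component *rare* if $N_i<n$. Let $I$ be the set of labels $l$ such that the rare components called at points with label $l$ have $\sum L_i>V(n)/2$. Since $\sum_{i\ \rm rare}L_iN_i<nV(n)$, we have $|I|<2n$.

For $l\notin I$, the rare components never called at a point with label $l$ have $\sum L_i\ge V(n)/2\ge4\varepsilon$. We can therefore choose $\beta_{il}\in[0,L_i/4]$, supported on those components, with $\sum_i\beta_{il}=\varepsilon$. For $l\in I$, put $\beta_{il}=0$.

Let $P$ be the orthogonal projection onto the orthogonal complement of the query points, $z$ and $e_1,\dots,e_K$. These vectors span a finite-dimensional space, so some $q>K$ has $\|Pe_q\|^2\ge3/4$. Put $v=Pe_q$ and
$$\varphi_{il}(y)=\alpha_ih_l(y)-\beta_{il}\langle v,y\rangle,\qquad\Phi_l(y)=c_l+\sum_i\varphi_{il}(y).$$
The function $\varphi_{il}$ is convex and $\tau_i$-Hölder continuous with constant $L_i/2+\sqrt2L_i/4\le L_i$. Since $v$ is orthogonal to each query point $x$, the label of $x$ is the unique maximizer of $\Phi_l(x)$.

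STEP 4. *A test point.* Fewer than $1024n$ coordinates of $z$ exceed $r/8$. Hence there is $l_0\le K$ with $l_0\notin I$ and $z_{l_0}\le r/8$. Put
$$y^*=\tfrac12e_q+r\sum_{l\in I}e_l+\frac r{16}\sum_{l\le K,\ l\notin I\cup\{l_0\}}e_l.$$
Then $\|y^*\|^2\le\frac14+\frac18+\frac{1026}{4096}<1$, so $y^*\in C$. Moreover, $\gamma:=\langle v,y^*\rangle=\|v\|^2/2\in[\frac38,\frac12]$.

We have $\Phi_{l_0}(y^*)\ge-\varepsilon\gamma$. For $l\in I$ we have $\Phi_l(y^*)=c_l-\varepsilon$, and for the remaining indices we have $\Phi_l(y^*)=c_l-\varepsilon/16-\varepsilon\gamma$. Thus $l_0$ is the unique maximizer at $y^*$.

STEP 5. *The instance.* Choose $\rho>0$ smaller than the difference between the two largest entries of $\Phi=(\Phi_l)$ at $y^*$ and at every query point. Let $\pi(x)$ be the Euclidean projection of $\Phi(x)/\rho$ onto the unit simplex of $\mathbb R^K$. At each of these finitely many points, $\pi$ is the vertex corresponding to the maximizer. Define
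$$f_i(x,y)=\sum_{l=1}^K\pi_l(x)\big(\varphi_{il}(y)-\varphi_{il}(x)\big).$$
By Step 3, this is an instance. If $f_i$ was called at a point with label $l$, then $\beta_{il}=0$. So the instance gives exactly the answers of Step 2, and the method outputs $z$.

Projections onto convex sets are monotone, so
$$f(x,y)+f(y,x)=-\langle\pi(x)-\pi(y),\Phi(x)-\Phi(y)\rangle\le0.$$
Finally,
$$\operatorname{gap}(z)\ge f(y^*,z)=\varepsilon h_{l_0}(z)+\varepsilon\gamma\ge\frac\varepsilon4=\frac{U(n)}{32}\ge\frac M{96}.\qquad∎$$

**Remark 4.1.** The components just constructed are Lipschitz functions of finitely many linear functionals of $x$ and $y$, although the constant in $x$ may be large. In particular, they are weakly continuous, and (1.1) is solvable by Fan's minimax inequality [5]. For $m=2$, they satisfy every hypothesis on the bifunctions in [1] except concavity.

If all $\tau_i=1$, the proof also works with $h_l(y)=-y_l/r$. In that case $f_i(x,y)=\langle F_i(x),y-x\rangle$ with $\|F_i(x)\|\le L_i$.

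**Corollary 4.1.** *Let $0<\varepsilon<\min_iL_i/100$. If a method guarantees $\operatorname{gap}(z)\le\varepsilon$ on all instances with monotone sum, then*
$$\min_iN_i\ge\max_j\Big(\frac{L_j}{100\varepsilon}\Big)^{2/\tau_j}.$$

*Proof.* Theorem 4.1 gives $M\le100\varepsilon<\min_iL_i$. Since $V(n)\ge\min_iL_i$ whenever $n>\min_iN_i$, it follows that $\min_iN_i\ge1$ and $M=U(\min_iN_i)$. Each term of this sum is at most $100\varepsilon$. ∎

### 4.2. Concave sums

We use a version of the game in which the larger number wins. Fix $K\ge1$, and put $\eta=1/(4K)$ and $I_j=\{j,\dots,2K+1-j\}$. For $u\in[0,\infty)^K$, let $\mathcal P(u)$ be the set of probability vectors $\mu$ on $\{0,\dots,2K\}$ with
$$\mu(I_j)\le u_j\quad(1\le j\le K),\qquad\mu_t\le\eta\quad(t>K).$$
This set is convex and compact, and it contains the point mass at $0$. Define
$$B(\mu,\nu)=\sum_{t,t'}\mu_t\nu_{t'}\operatorname{sign}(t-t'),\qquad G(u,u')=\max_{\mu\in\mathcal P(u)}\ \min_{\nu\in\mathcal P(u')}B(\mu,\nu).$$

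**Lemma 4.1.** *The function $G$ has the following properties.*

(a) $G(u,u')=-G(u',u)$, *and $G$ is concave in $u$ and convex in $u'$.*

(b) $|G(u,u')-G(\tilde u,u')|\le2\min\{\|u-\tilde u\|_\infty,1\}$.

(c) *If $u_j\le\eta$, then $G(u,u')$ is determined by the first $j$ coordinates of $u$ and $u'$.*

(d) *If $u_K\le\eta$, then $G(u,(1,\dots,1))\le-1/2$.*

*Proof.* (a) Antisymmetry follows from the minimax theorem. Concavity holds because $\mathcal P$ has a convex graph and $\min_\nu B(\cdot,\nu)$ is concave. Convexity then follows by antisymmetry.

(b) Let $\delta=\|u-\tilde u\|_\infty$ and $\mu\in\mathcal P(u)$. Move the mass $\min\{\delta,\mu(I_1)\}$ to $0$, taking it first from $I_K$, then from $I_{K-1}$, and so on. The new mass of each $I_j$ is $(\mu(I_j)-\delta)_+\le\tilde u_j$. So the new vector lies in $\mathcal P(\tilde u)$, and $B$ changes by at most $2\min\{\delta,1\}$. Now exchange $u$ and $\tilde u$.

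(c) Let $\mu\in\mathcal P(u)$. Since $\mu(I_j)\le\eta$, all this mass can be moved to the largest element of $I_j$ without leaving $\mathcal P(u)$ or decreasing $B$. We may thus restrict the maximum to vectors vanishing on $\{j,\dots,2K-j\}$. This restricted set depends only on $u_1,\dots,u_j$.

Against such a $\mu$, moving the mass $\nu(I_{j+1})$ to $j$ does not change $B$ and keeps $\nu$ in $\mathcal P(u')$. Here $I_{K+1}=\emptyset$. The set of $\nu\in\mathcal P(u')$ with $\nu(I_{j+1})=0$ depends only on $u_1',\dots,u_j'$.

(d) Let $\nu$ be the point mass at $K$. Every $\mu\in\mathcal P(u)$ has mass at most $K\eta=1/4$ on $\{K,\dots,2K\}$. Hence $B(\mu,\nu)\le\frac14-\frac34$. ∎

**Theorem 4.2.** *For all $m$, $L_i$, $\tau_i$ and $N_i$,*
$$\frac1{12}\sup_{n\ge1}W(n)\le\mathcal E_{\rm conc}\le100\sum_{k=1}^{J+1}W(2^k).$$
*In particular,*
$$\frac1{12}\max_iL_i(N_i+1)^{-\tau_i/2}\le\mathcal E_{\rm conc}\le400\sum_i\tau_i^{-1}L_i(N_i+1)^{-\tau_i/2}.$$

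*Proof.* The upper bounds follow from Theorem 3.1. The second lower bound follows from the first by taking $n=N_i+1$.

Fix a method and an $n$ with $W:=W(n)>0$. Put $K=2n$ and $\varepsilon=W/6$. Give component $i$ the weight $p_i=L_in^{-\tau_i/2}$ if $N_i<n$, and $p_i=0$ otherwise. The total weight is $W$. We shall choose distinct indices $\sigma_1,\dots,\sigma_K$ and set
$$f(x,y)=\varepsilon\,G\Big(\big(\sqrt K\,x_{\sigma_j}\big)_{j\le K},\ \big(\sqrt K\,y_{\sigma_j}\big)_{j\le K}\Big).$$
By Lemma 4.1(a), $f$ is monotone, concave in $x$ and convex in $y$.

STEP 1. *Answers to the calls.* Every point $x$ is initially *closed* and carries an empty set $Z(x)$ of components. Suppose that $f_i$ is called at a closed point $x$. If $Z(x)\cup\{i\}$ has weight at most $W/2$, add $i$ to $Z(x)$ and return zero. Otherwise declare $x$ *open* and freeze $Z(x)$.

When the $j$th point $x$ is opened, choose a new index $\sigma_j$ with $\sqrt K\,x_{\sigma_j}\le\eta$. This is possible because $x\in\ell_2$. By Lemma 4.1(c), the function $f(x,\cdot)$ is now determined. Answer the opening call, and every later call at $x$, by $\gamma_i(x)f(x,\cdot)$, where
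$$\gamma_i(x)=0\quad(i\in Z(x)),\qquad\gamma_i(x)=\frac{p_i}{W-\sum_{l\in Z(x)}p_l}\quad(i\notin Z(x)). \tag{4.1}$$

Each opening uses calls of total weight greater than $W/2$ at that point, while $\sum_ip_iN_i<nW$. So fewer than $K$ points are opened. Once the output $z$ is known, we can therefore choose the remaining indices with $\sqrt K\,z_{\sigma_K}\le\eta$.

STEP 2. *The instance.* Using the final sets $Z(x)$, define $\gamma_i$ on all of $C$ by (4.1), and put $f_i(x,y)=\gamma_i(x)f(x,y)$. These components sum to $f$ and reproduce all the answers. Since $\gamma_i\le2p_i/W$, Lemma 4.1(a) and (b) show that $f_i(x,\cdot)$ is $\tau_i$-Hölder continuous with constant
$$\frac{2p_i}W\cdot2\varepsilon K^{\tau_i/2}\le\frac{4\sqrt2}6L_i\le L_i.$$
Thus $(f_i)$ is an instance. For $y^*=K^{-1/2}\sum_je_{\sigma_j}\in C$, Lemma 4.1(d) gives
$$\operatorname{gap}(z)\ge f(y^*,z)=-f(z,y^*)\ge\varepsilon/2=W/12.\qquad∎$$

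For unboundedly many components, the first pair of bounds in Theorem 4.2 can differ by a factor of order $\log(2+\max_iN_i)$. We have not determined the exact order in that regime.

### 4.3. Two illustrations

**Example 4.1.** Let $m=2$, $L_1=L_2=1$, $\tau_1=\frac12$ and $\tau_2=1$. If the sum is concave in its first argument, Algorithm 2 reaches accuracy $\varepsilon$ with $O(\varepsilon^{-4})$ subproblems for $f_1$ and $O(\varepsilon^{-2})$ for $f_2$. Both orders are optimal by Theorem 4.2. If the sum is only monotone, Corollary 4.1 shows that order $\varepsilon^{-4}$ calls to $f_2$ are needed in the worst case, whatever finite budget is allowed for $f_1$.

**Example 4.2.** Let $f(x,y)=\langle F(x),y-x\rangle$ with $F$ monotone. Suppose that $F$ is expensive to evaluate, but has a cheap approximation $F_1$ with $\|F_1(x)\|\le L$ and $\|F(x)-F_1(x)\|\le\delta\le L$ on $C$. Let $\varepsilon<\delta/100$.

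If $F$ is affine, then $f(\cdot,y)$ is concave. Algorithm 2, applied to the decomposition $F=F_1+(F-F_1)$, uses $O(L^2/\varepsilon^2)$ cheap evaluations and only $O(\delta^2/\varepsilon^2)$ exact ones. This holds even if $F_1$ is discontinuous, as it is under rounding.

For nonlinear $F$, Remark 4.1 and Corollary 4.1 show that every deterministic method needs order $L^2/\varepsilon^2$ exact evaluations in the worst case. The cheap approximation then saves at most a constant factor.
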